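# A POLYNOMIAL-FREE CONVERGENCE PROOF FOR RESTARTED SHIFTED GMRES WITH POSITIVE REAL MATRICES AND POSITIVE SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frommer and Glässner showed that restarted shifted GMRES is well defined and converges for every restart value if the matrix is positive real, the shift is positive, and the initial residuals are colinear. Their proof factors the GMRES residual polynomial and locates its zeros. We prove the full theorem from one inner product identity for two consecutive GMRES iterates. The argument uses no polynomials and no eigenvalues, and it needs no assumption on the dimension of the Krylov subspaces. Under the same hypotheses it also shows that the residual of the shifted system contracts in every inner step.

**Key words.** shifted systems, GMRES, colinear residuals, positive real matrices

**AMS subject classification.** 65F10

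## 1. Introduction.

Given $A\in\mathbf C^{n\times n}$, $b\in\mathbf C^n$, and a shift $\alpha$, put $\hat A=A+\alpha I$. Suppose that $A$ and $\hat A$ are nonsingular and that solutions are wanted for both

$$Ax=b, \tag{1}$$

$$\hat A\hat x=b. \tag{2}$$

As in [3], we call (1) the *seed* system and (2) the *add* system.

The method of Frommer and Glässner [3] runs GMRES($k$) [9] on (1). It takes the corrections for (2) from the same Krylov subspaces, choosing them so that the two residuals stay colinear, $\hat r^m=\beta_m r^m$. One Krylov basis then serves both systems, even after a restart. The main result, [3, Theorem 3.3], concerns positive real $A$ and $\alpha>0$. It states that for every $k$ the add iterates exist, both iterations converge, and $\|\hat r^{jk}\|_2\le|\beta_0|\,\|r^{jk}\|_2$ for all $j$.

The proof in [3] goes through the residual polynomial $p_k$ of a cycle, in four stages. First, the colinearity condition is converted into a polynomial identity, under the assumption that the Krylov subspace has full dimension. This gives $\beta_k=\beta_0/p_k(-\alpha)$ and a criterion for existence. Second, a minimization argument puts the reciprocal of each zero of $p_k$ in the field of values of $A^{-H}$. Third, that set is shown to lie in the right half-plane. Finally, $p_k$ is split into linear factors, which are estimated at $-\alpha$. The later analyses known to us also work with these zeros, the harmonic Ritz values. Frommer, Güttel, and Schweitzer [4, section 6] use them to obtain a sharper bound and to treat Stieltjes functions of matrices. The recent convergence result for a sketched method in [6] assumes that their sketched counterparts lie in the right half-plane.

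For $k=1$ none of this is needed. The shifted minimal residual method of [5] (see also [3, Algorithm 2.5]) comes with the explicit recurrence

$$\beta_{m+1}=\beta_m/(1+\alpha\gamma_m), \tag{3}$$

where the step length $\gamma_m$ has positive real part. Our observation is that, for positive real $A$ and $\alpha>0$, *every* step of shifted GMRES obeys (3) with some $\gamma_m$ of positive real part, and that a single inner product shows this. The four stages above are thereby replaced by a dimension count and one identity.

Two further ideas from earlier work should be mentioned. Recurrences for the factors $\beta_m$ are familiar from methods with short recurrences [7]. The description of colinear residuals through a common orthogonality condition, which underlies Lemma 3.1 below, appears in [2, 4, 8]. To our knowledge, Lemma 3.2 and the proof based on it are new.

Section 2 recalls the method, and section 3 contains the complete proof. Section 4, which is not needed for the theorem, derives a contraction rate from the same identity.

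## 2. Shifted GMRES.

We write $\langle x,y\rangle=y^Hx$. Let $x^0,\hat x^0$ be initial guesses whose residuals $r^0=b-Ax^0$ and $\hat r^0=b-\hat A\hat x^0$ satisfy

$$\hat r^0=\beta_0r^0,\qquad \beta_0\in\mathbf C.$$

For example, $x^0=\hat x^0=0$ gives $\beta_0=1$. Put

$$K_0=\{0\},\qquad K_m=\operatorname{span}\{r^0,Ar^0,\dots,A^{m-1}r^0\}.$$

The spaces $K_m$, $AK_m$, and $\hat AK_m$ are all contained in $K_{m+1}$.

The GMRES iterate $x^m$ minimizes $\|b-Ax\|_2$ over $x^0+K_m$. Its residual $r^m=b-Ax^m$ therefore satisfies

$$r^m\in K_{m+1},\qquad r^m\perp AK_m, \tag{4}$$

the second relation being the normal equations of this least squares problem. The add iterate is defined by the requirement

$$\hat x^m\in\hat x^0+K_m,\qquad \hat r^m:=b-\hat A\hat x^m=\beta_mr^m\quad\text{for some }\beta_m\in\mathbf C. \tag{5}$$

In terms of the correction $u=\hat x^m-\hat x^0$, this is the linear equation

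$$\beta_mr^m+\hat Au=\hat r^0,\qquad (\beta_m,u)\in\mathbf C\times K_m. \tag{6}$$

Written in the Arnoldi basis, (6) is the system of order $m+1$ that is solved in practice [3, equation (7)]. The choice of basis does not affect the iterates, so we state [3, Algorithm 2.4] without one.

ALGORITHM 2.1. *Restarted shifted GMRES* $(k,x^0,\hat x^0)$.

> { input: restart value $k\ge1$, initial guesses with colinear residuals
> output: iterates $x^{jk},\hat x^{jk}$ for (1) and (2) }
>
> for $j=0,1,\dots$
>
> - start a cycle with $x^{jk},\hat x^{jk}$ in the roles of $x^0,\hat x^0$
> - let $x^{(j+1)k}$ be the $k$th GMRES iterate of this cycle
> - let $\hat x^{(j+1)k}$ be the corresponding add iterate, defined by (5)

If a seed residual vanishes, the algorithm stops at the first such step and returns the seed and add iterates of that step. We then regard both sequences as constant from there on.

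## 3. Convergence.

From now on $\alpha>0$ and $A$ is positive real, that is,

$$\mu=\min_{\|x\|_2=1}\operatorname{Re}\langle x,Ax\rangle>0.$$

In particular, $A$ and $\hat A$ are nonsingular. We first look at a single cycle.

For the seed system we recall the classical estimate of [1]. With $t=\mu/\|A\|_2^2$, the vector $x^m+tr^m$ lies in $x^0+K_{m+1}$, so

$$\|r^{m+1}\|_2^2\le\|r^m-tAr^m\|_2^2\le\left(1-2t\mu+t^2\|A\|_2^2\right)\|r^m\|_2^2 .$$

Hence

$$\|r^{m+1}\|_2\le q\,\|r^m\|_2,\qquad q=\left(1-\mu^2/\|A\|_2^2\right)^{1/2}<1. \tag{7}$$

The add system is handled by the following two lemmas.

LEMMA 3.1. *If $r^m\ne0$, every vector in $K_{m+1}$ has a unique representation $\gamma r^m+\hat Av$ with $\gamma\in\mathbf C$ and $v\in K_m$.*

*Proof.* Suppose that $\gamma r^m+\hat Av=0$. Taking the inner product with $Av$ and using (4) gives $\|Av\|_2^2+\alpha\langle v,Av\rangle=0$. The real part shows that $v=0$, and then $\gamma=0$. Thus the linear map $(\gamma,v)\mapsto\gamma r^m+\hat Av$ from $\mathbf C\times K_m$ to $K_{m+1}$ is injective. It is onto because $\dim K_{m+1}\le1+\dim K_m$. □

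We apply this representation to the step taken by GMRES on the *seed* system.

LEMMA 3.2. *If $r^m\neq0$, there are $d\in K_{m+1}$ and $\gamma\in\mathbf C$ with $\operatorname{Re}\gamma\ge0$ such that*

$$r^{m+1}=(1+\alpha\gamma)\,r^m-\hat Ad. \tag{8}$$

*Proof.* Let $s=x^{m+1}-x^m\in K_{m+1}$. Then $As=r^m-r^{m+1}$, which is nonzero by (7). Write $s=\gamma r^m+\hat Av$ with $v\in K_m$, and put

$$d=s-\alpha v=\gamma r^m+Av .$$

Using the first expression for $Ad$ and the second for $\alpha d$, we get

$$\hat Ad=(As-\alpha Av)+\alpha(\gamma r^m+Av)=As+\alpha\gamma r^m,$$

which is (8).

By (4), $Av$ is orthogonal to $r^m$ and $r^{m+1}$, and hence to $As$. Also $r^{m+1}\perp As$, so that $\langle r^m,As\rangle=\|As\|_2^2$. Therefore

$$\langle d,Ad\rangle=\langle\gamma r^m+Av,\;As-\alpha Av\rangle=\gamma\,\|As\|_2^2-\alpha\|Av\|_2^2 . \tag{9}$$

The left-hand side has nonnegative real part, so $\operatorname{Re}\gamma\ge0$. □

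THEOREM 3.3 (Frommer and Glässner [3]). *Suppose that $A$ is positive real, $\alpha>0$, and $\hat r^0=\beta_0r^0$. For every restart value $k\ge1$, the add iterates of Algorithm 2.1 exist and are unique, and*

$$\|\hat r^{jk}\|_2\le|\beta_0|\cdot\|r^{jk}\|_2,\qquad j=0,1,\dots. \tag{10}$$

*The sequences $x^{jk}$ and $\hat x^{jk}$ converge to the solutions of (1) and (2), respectively.*

*Proof.* Consider one cycle. Condition (5) holds for $m=0$. If it holds for some $m<k$ with $r^m\ne0$, take $\gamma$ and $d$ from Lemma 3.2. Since $|1+\alpha\gamma|\ge1$, we may put

$$\beta_{m+1}=\frac{\beta_m}{1+\alpha\gamma},\qquad \hat x^{m+1}=\hat x^m+\beta_{m+1}d, \tag{11}$$

and we have $|\beta_{m+1}|\le|\beta_m|$. Multiplying (8) by $\beta_{m+1}$ gives

$$\beta_{m+1}r^{m+1}=\hat r^m-\beta_{m+1}\hat Ad=\hat r^{m+1},$$

so (5) holds for $m+1$. Thus the add iterates exist throughout the cycle. If $r^m\ne0$, then $\hat x^m$ and $\beta_m$ are unique by (6) and Lemma 3.1. If $r^m=0$, then (5) forces $\hat x^m=\hat A^{-1}b$, and the algorithm stops with both systems solved.

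Each cycle passes colinear residuals to the next, and the modulus of the factor never increases. This proves (10). By (7) we have $\|r^{jk}\|_2\le q^{jk}\|r^0\|_2\to0$, and (10) gives $\hat r^{jk}\to0$. Since $A$ and $\hat A$ are nonsingular, the iterates converge to the solutions. □

The proof includes the case of a lucky breakdown of the Arnoldi process, which is set aside in [3]. If there is no breakdown, then $\dim K_{k+1}=k+1$ and $r^k\ne0$. The matrix of the small system [3, equation (7)] then represents the bijection of Lemma 3.1, so it is nonsingular.

In the first step of a cycle we have $v=0$ and $d=s=\gamma r^0$. For $k=1$, therefore, (11) is exactly the shifted minimal residual method of [5].

## 4. Application to the rate of convergence.

So far we have used only the sign of the real part in (9). To use its size, let

$$\rho=\min_{\|x\|_2=1}\frac{\operatorname{Re}\langle x,Ax\rangle}{\|Ax\|_2^2}>0 .$$

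COROLLARY 4.1. *Under the assumptions of Theorem 3.3, every step of every cycle satisfies*

$$\|\hat r^{m+1}\|_2\le\frac{q}{1+\alpha\rho}\,\|\hat r^m\|_2 .$$

*Proof.* In the proof of Lemma 3.2, the two terms of $Ad=As-\alpha Av$ are orthogonal, so $\|Ad\|_2\ge\|As\|_2$. By (9),

$$\operatorname{Re}\gamma\cdot\|As\|_2^2\ge\operatorname{Re}\langle d,Ad\rangle\ge\rho\|Ad\|_2^2\ge\rho\|As\|_2^2 .$$

Hence $\operatorname{Re}\gamma\ge\rho$, and (11) yields $|\beta_{m+1}|\le|\beta_m|/(1+\alpha\rho)$. Multiplying this inequality by (7) gives the assertion. □

Over a complete cycle we recover the bound $|\beta_k|\le(1+\alpha\rho)^{-k}|\beta_0|$, which is obtained from harmonic Ritz values in [4, section 6]. That bound compares the end of a cycle with its beginning. The identity (9) shows that the factor $1+\alpha\rho$ is gained in each individual step.
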